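# Coercive (WSC) mappings and unconditional bases

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang proved an existence theorem for generalized variational inequalities under the (WSC) condition, and illustrated the condition by a rank one perturbation of the identity of a Hilbert space. We determine how far this example extends. A separable reflexive Banach space carries an everywhere defined coercive multivalued (WSC) mapping if and only if it embeds into a reflexive space with an unconditional basis. The same is true for (WSC) mappings of class $(S)_+$ on convex sets with nonempty interior. The mapping can be taken single valued on closed subspaces of UMD spaces with an unconditional finite dimensional decomposition. However, there is a uniformly convex and uniformly smooth space with an unconditional basis on which it cannot.

**Keywords** (WSC) condition · Ky Fan hemicontinuity · Generalized variational inequalities · Unconditional bases · UMD spaces

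## 1 Introduction

Let $X$ be an infinite dimensional separable reflexive real Banach space, with closed unit ball $B$ and dual $X^*$. Weak convergence is written $x_n\rightharpoonup x$. A mapping on a convex set $\Omega\subset X$ is a multivalued mapping $T:\Omega\to2^{X^*}$ with nonempty values, and $\mathcal G_T$ is its graph. The problem GVI$(T,\Omega)$ asks for $(x,y)\in\mathcal G_T$ with $\langle y,u-x\rangle\ge0$ for all $u\in\Omega$.

Following Chiang [4], we call $T$ a *(WSC) mapping* if, whenever $(x_n,y_n)\in\mathcal G_T$ and $x_n\rightharpoonup x\in\Omega$, some $y\in T(x)$ satisfies
$$\liminf_{n\to\infty}\langle y_n,u-x_n\rangle\le\langle y,u-x\rangle\quad\text{for all }u\in\Omega .$$
For single valued $T$, this says that each function $x\mapsto\langle T(x),x-u\rangle$ is weakly sequentially lower semicontinuous, a property also known as Ky Fan hemicontinuity [13].

By [4, Theorem 3.1], GVI$(T,\Omega)$ is solvable if $\Omega$ is nonempty, convex and weakly compact and $T$ is a (WSC) mapping with convex weakly compact values. On a closed convex cone, such a mapping has either a solution or an exceptional family of elements [4, Corollary 3.2].

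The gain over results for completely continuous mappings is shown in [4, Example 2.1] by the mapping $x\mapsto x-2\langle x,e\rangle e$, where $e$ is a unit vector of a Hilbert space. This is a rank one perturbation of the identity. It has the first of the following two standard properties of elliptic operators, and the identity has both.

1. $T$ is of *class $(S)_+$* if $(x_n,y_n)\in\mathcal G_T$, $x_n\rightharpoonup x\in\Omega$ and $\limsup_n\langle y_n,x_n-x\rangle\le0$ together imply $\|x_n-x\|\to0$.
2. A mapping $T$ on $X$ is *coercive* if $\inf_{y\in T(x)}\langle y,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

Coercivity is also the basic way to exclude exceptional families. We therefore ask in which spaces the results of [4] apply to at least one mapping with one of these properties.

The earlier answers known to us concern particular operators. For $1<p<\infty$, the space $\ell_p$ has a weakly sequentially continuous duality mapping [3], whereas $L^p$ has none if $p\ne2$ [11]. Steck [13] showed that the $3$-Laplacian on $W_0^{1,3}(0,1)$ is not Ky Fan hemicontinuous. Such examples leave open whether another operator on the same space would serve. We consider all mappings, without assuming monotonicity or the existence of a potential.

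In Sect. 2, we show that a (WSC) mapping which is coercive on $X$, or of class $(S)_+$ on a convex set with nonempty interior, forces weakly null trees to have unconditional branches. In Sect. 3, we combine this with an embedding theorem of Johnson and Zheng [9] and a converse construction. The outcome is that such mappings exist exactly when $X$ embeds into a reflexive space with an unconditional basis. An isometric counterpart of [9], in terms of the behavior of the norm along weakly null sequences, is due to Cowell and Kalton [5].

Section 4 treats single valued mappings. We construct them on subspaces of UMD spaces with an unconditional finite dimensional decomposition, and we show that an unconditional basis does not suffice, even in a uniformly convex and uniformly smooth space. For standard facts on bases and UMD spaces, see [8,10].

## 2 The (WSC) condition at interior points

In this section, $T$ is a (WSC) mapping on a convex set $\Omega\subset X$ with nonempty interior.

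**Lemma 2.1** *The mapping $T$ is bounded on a neighborhood of each interior point of $\Omega$.*

*Proof* Suppose that $(x_n,y_n)\in\mathcal G_T$, $x_n\to x\in\operatorname{int}\Omega$ and $\|y_n\|\to\infty$. The (WSC) condition, applied to subsequences, gives $\sup_n\langle y_n,u-x_n\rangle<\infty$ for each $u\in\Omega$. Taking $u=x\pm v$ with $v$ small, we see that the functionals $y_n/(1+\|y_n\|\,\|x_n-x\|)$ are pointwise bounded. Their norms tend to infinity, which contradicts the uniform boundedness principle. □

Call $r>0$ *admissible at $x$* if $x+3rB\subset\Omega$ and $T$ is bounded on $x+2rB$. We say that $T$ is *degenerate* if, for every $x$ and every $r$ admissible at $x$, there is a sequence $h_n\rightharpoonup0$ with
$$r\le\|h_n\|\le2r,\qquad \limsup_{n\to\infty}\ \sup_{y\in T(x+h_n)}\langle y,h_n\rangle\le0. \tag{2.1}$$

We shall use Mazur's lemma in the following form. If $h_n\rightharpoonup0$, $\inf\|h_n\|>0$, $F$ is a finite dimensional subspace and $\delta>0$, then for all large $n$ we have $\|f\|\le(1+\delta)\|f+th_n\|$ for all $f\in F$ and $t\in\mathbb R$.

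**Theorem 2.1** *If $T$ is degenerate, then it is not of class $(S)_+$. If also $\Omega=X$, then $T$ is not coercive.*

*Proof* The first assertion follows from Lemma 2.1 and (2.1).

Let $\Omega=X$ and put $\mathcal E(x)=\sup_{y\in T(x)}\langle y,x\rangle$. Let $r(x)$ be half the supremum of the numbers $r\le1$ admissible at $x$. Then $r(x)$ is admissible at $x$, and by Lemma 2.1 it is locally bounded away from zero.

Take $h_n$ as in (2.1) with $r=r(x)$, and any $y_n\in T(x+h_n)$. The (WSC) condition with $u=2x$, applied to subsequences, gives $\limsup_n\langle y_n,x-h_n\rangle\le\mathcal E(x)$. Adding $2\langle y_n,h_n\rangle$, we obtain
$$\limsup_{n\to\infty}\mathcal E(x+h_n)\le\mathcal E(x).$$
Starting from $x_0=0$ and using Mazur's lemma, we can thus choose $x_k=x_{k-1}+g_k$ so that $(g_k)$ is a basic sequence and
$$\|g_k\|\ge r(x_{k-1}),\qquad \mathcal E(x_k)\le\mathcal E(x_{k-1})+2^{-k}.$$
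Basic sequences in a reflexive space are boundedly complete. If $(x_k)$ were bounded, it would therefore converge, and $r(x_k)$ would tend to zero, which is impossible. So $(x_k)$ is unbounded, while $\mathcal E(x_k)\le1$. □

Call $T$ *normalized* if $3B\subset\Omega$ and $\|y\|\le1$ for all $y\in T(2B)$. If $r$ is admissible at $x$, then $h\mapsto M^{-1}T(x+rh)$ is a normalized (WSC) mapping for large $M$.

A *normalized weakly null tree* is a family of unit vectors $e_{(n_1,\dots,n_k)}$, indexed by the nonempty finite increasing sequences of positive integers, such that $e_{(n_1,\dots,n_{k-1},n)}\rightharpoonup0$ as $n\to\infty$ for all $k\ge1$ and $n_1<\dots<n_{k-1}$. A *branch* is a sequence $e_k=e_{(n_1,\dots,n_k)}$ with $n_1<n_2<\cdots$.

**Lemma 2.2** *Let $T$ be normalized, let $W$ be a weak neighborhood of $0$, and let $\Gamma_k\subset[-1,1]$ be finite sets. Let $\varepsilon>0$ and $\varepsilon_k=2^{-k}\varepsilon$. Every normalized weakly null tree has a branch $(e_k)$ with the following properties.*

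(i) *It is basic with constant at most $2$, and $W$ contains all finite sums $\sum a_ke_k$ with $|a_k|\le1$.*

(ii) *Let $a_k\in\Gamma_k$ and $x_k=\sum_{j\le k}a_je_j\in2B$ for $k\le N$, and let $y_N\in T(x_N)$. Then there are $y_k\in T(x_k)$, $k<N$, such that the numbers*
$$\beta_k=\langle y_k,e_k\rangle,\qquad D=\sum_{k\le N}(a_k\beta_k+\varepsilon_k)$$
*satisfy $\operatorname{sgn}(a_k)\beta_k\ge-\varepsilon_k$ and $D\ge0$. Moreover, for all real $b_1,\dots,b_N$ and $w_k=\sum_{j\le k}b_je_j$,*
$$\Big|\langle y_N,w_N\rangle-\sum_{k\le N}b_k\beta_k\Big|\le D\max_{k\le N}\|w_k\|. \tag{2.2}$$

*Proof* Suppose that $e_1,\dots,e_{k-1}$ have been chosen. Let $F$ be their span, and let $f_n\rightharpoonup0$ be the candidates for $e_k$. Fix $a_j\in\Gamma_j$, $j\le k$, with $x=\sum_{j<k}a_je_j\in2B$.

We claim that, for all large $n$ with $x+a_kf_n\in2B$ and every $y'\in T(x+a_kf_n)$, there is $y\in T(x)$ such that
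$$\operatorname{sgn}(a_k)\langle y',f_n\rangle\ge-\varepsilon_k,\qquad \|(y'-y)|_F\|\le a_k\langle y',f_n\rangle+\varepsilon_k. \tag{2.3}$$
Otherwise there are counterexamples $y_n'$ along a subsequence, and we may assume that $y_n'\rightharpoonup z$ and $\langle y'_n,f_n\rangle\to\beta$. The (WSC) condition provides $y\in T(x)$ with
$$\langle z,u-x\rangle-a_k\beta\le\langle y,u-x\rangle\quad\text{for all }u\in x+B.$$
Hence $\|z-y\|\le a_k\beta$, and in particular $a_k\beta\ge0$. Since $F$ is finite dimensional, $y_n'$ and $y$ satisfy (2.3) for large $n$. This contradiction proves the claim.

There are only finitely many choices of $a_1,\dots,a_k$. So we can take $e_k=f_n$ with $n$ so large that the claim applies to all of them. By Mazur's lemma and $f_n\rightharpoonup0$, taking $n$ large enough at each step also gives (i).

For (ii), put $x_0=w_0=0$ and use (2.3) to choose $y_{N-1},\dots,y_0$ in this order. Then
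$$\big|\langle y_k,w_k\rangle-\langle y_{k-1},w_{k-1}\rangle-b_k\beta_k\big|=|\langle y_k-y_{k-1},w_{k-1}\rangle|\le(a_k\beta_k+\varepsilon_k)\|w_{k-1}\|,$$
and $a_k\beta_k+\varepsilon_k\ge0$. Summation gives (2.2). □

**Theorem 2.2** *If $T$ is not degenerate, then there is a constant $K$ such that every normalized weakly null tree in $X$ has a $K$-unconditional branch.*

*Proof* We may assume that $T$ is normalized and that no weakly null sequence satisfies (2.1) for $x=0$ and $r=1$. The weak topology of $2B$ is metrizable. So there are a weak neighborhood $W$ of $0$ and $c\in(0,1]$ such that
$$\sup_{y\in T(h)}\langle y,h\rangle>c\quad\text{whenever }h\in W,\ 1\le\|h\|\le2. \tag{2.4}$$
Let $\varepsilon=c/36$, and let $\Gamma_k$ consist of the nonzero integer multiples of $\varepsilon_k$ in $[-1,1]$. Given a tree, take the branch from Lemma 2.2.

Let $w=\sum_{k\le L}b_ke_k$ satisfy $\|w\|\le c/26$, and let $A\subset\{1,\dots,L\}$. It suffices to show that $\|\sum_{k\in A}b_ke_k\|<2$, since all coordinate projections of the branch then have norm at most $52/c$. Note that $\|w_k\|\le c/13$ and $|b_k|\le2/13$.

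Suppose that $\|\sum_{k\in A}b_ke_k\|\ge2$. Choose signs $\sigma_k$ with $\sigma_kb_k=|b_k|$. Let $\sigma_ka_k$ be the least positive multiple of $\varepsilon_k$ which is at least $1_A(k)|b_k|$. Then $a_k\in\Gamma_k$ and $|a_k-1_A(k)b_k|\le\varepsilon_k$, so $\|x_L\|\ge1$.

Let $N$ be the first index with $\|x_N\|\ge1$. Then $x_1,\dots,x_N\in2B$, and by (2.4) some $y_N\in T(x_N)$ has $\langle y_N,x_N\rangle\ge c$. Apply Lemma 2.2(ii). With $a_k$ in place of $b_k$, inequality (2.2) gives $c\le3D$.

Next, $-\varepsilon_k\le\sigma_k\beta_k\le1$ and $0\le|b_k|+\varepsilon_k-|a_k|\le1$. The product of these two quantities is at least $-\varepsilon_k$, so
$$b_k\beta_k\ge a_k\beta_k-2\varepsilon_k .$$
Thus $\sum_{k\le N}b_k\beta_k\ge D-3\varepsilon$. A second use of (2.2) yields
$$\frac c{13}\ge\langle y_N,w_N\rangle\ge\Big(1-\frac c{13}\Big)D-3\varepsilon\ge\frac c6-\frac c{12}=\frac c{12},$$
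which is a contradiction. □

## 3 Existence results for multivalued mappings

We call a mapping $T$ on $X$ a *model mapping* if it has convex values and satisfies the following conditions.

(M1) There are $c,C>0$ such that $\|y\|\le C(1+\|x\|)$ and $\langle y,x\rangle\ge c\|x\|^2-C$ for all $(x,y)\in\mathcal G_T$.

(M2) If $(x_n,y_n)\in\mathcal G_T$, $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$, then $y\in T(x)$ and $\liminf_n\langle y_n,x_n-x\rangle\ge0$.

A model mapping is coercive and has weakly compact values. Passing to a weakly convergent subsequence of $(y_n)$ shows that it is a (WSC) mapping. So [4, Theorem 3.1] applies to it on every nonempty weakly compact convex set. The same use of subsequences shows that $x\mapsto\{y|_Y:y\in T(x)\}$ is a model mapping on any closed subspace $Y$. All these notions are invariant under isomorphisms.

Our main result is the following.

**Theorem 3.1** *For an infinite dimensional separable reflexive Banach space $X$, the following statements are equivalent.*

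(i) *$X$ is isomorphic to a subspace of a reflexive space with an unconditional basis.*

(ii) *There is a model mapping of class $(S)_+$ on $X$.*

(iii) *There is a coercive (WSC) mapping on $X$.*

(iv) *There is a (WSC) mapping of class $(S)_+$ on some convex subset of $X$ with nonempty interior.*

This goes beyond the examples in [4,11,13] in two directions.

1. When (i) holds, [4, Example 2.1] has a counterpart on $X$, even if the duality mappings of $X$ are not weakly continuous.
2. When (i) fails, all candidates are excluded at once. Statements (iii) and (iv) require neither boundedness of the mapping nor convexity or compactness of its values.

We first show that the $(S)_+$ property can always be added.

**Lemma 3.1** *If there is a model mapping $T_0$ on $X$, then there is one of class $(S)_+$. It can be taken single valued if $T_0$ is single valued.*

*Proof* Let $(q_m)_{m\ge1}$ be dense in $X$, and put
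$$T_m(x)=m^{-1}T_0(m(x-q_m)),\qquad\lambda_m=2^{-m}(1+\|q_m\|)^{-2}.$$
Each $T_m$ satisfies (M2), and for $z\in T_m(x)$ we have
$$\|z\|\le C(m^{-1}+\|x-q_m\|),\qquad\langle z,x-q_m\rangle\ge c\|x-q_m\|^2-Cm^{-2}. \tag{3.1}$$
Consequently, with $C'$ independent of $m$,
$$\|z\|\le C(1+\|q_m\|)(1+\|x\|),\qquad \langle z,x\rangle\ge\tfrac c2\|x\|^2-C'(1+\|q_m\|)^2(1+\|x\|).$$
Hence $T(x)=\{\sum_m\lambda_mz_m:z_m\in T_m(x)\}$ has convex values and satisfies (M1).

Let $x_n\rightharpoonup x$ and $y_n=\sum_m\lambda_mz_{n,m}$, where $z_{n,m}\in T_m(x_n)$. Every subsequence has a further subsequence along which, for all $m$,
$$z_{n,m}\rightharpoonup z_m\in T_m(x),\qquad\langle z_{n,m},x_n-x\rangle\to d_m\ge0 .$$
Along it, dominated convergence gives $y_n\rightharpoonup\sum\lambda_mz_m\in T(x)$ and $\langle y_n,x_n-x\rangle\to\sum\lambda_md_m\ge0$. This proves (M2).

If $\limsup_n\langle y_n,x_n-x\rangle\le0$, then every $d_m$ vanishes. Along the same subsequence, (3.1) gives
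$$c\limsup_n\|x_n-q_m\|^2\le\langle z_m,x-q_m\rangle+Cm^{-2}\le C(m^{-1}+\|x-q_m\|)^2 .$$
Letting $m\to\infty$ through indices with $q_m\to x$, we see that this subsequence converges to $x$ in norm. Hence so does the whole sequence. □

Let $Z$ be a reflexive space with an unconditional finite dimensional decomposition, for example an unconditional basis. Write $Q_k$ for its coordinate projections and $P_n=Q_1+\dots+Q_n$, with $P_0=0$. We renorm $Z$ so that the decomposition is $1$-unconditional. For each finitely supported $u\in Z$, we fix $J(u)\in Z^*$ such that
$$\|J(u)\|=\|u\|,\qquad\langle J(u),u\rangle=\|u\|^2,\qquad\langle J(u),Q_ku\rangle\ge0\ \text{ for all }k,$$
and $Q_k^*J(u)=0$ whenever $Q_ku=0$. Such a functional is obtained from any functional with the first two properties by deleting coordinates and changing their signs.

**Lemma 3.2** *There is a model mapping on $Z$.*

*Proof* Let $T_0(x)$ be the set of $y\in Z^*$ such that, for every $n$,
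$$\langle y,Q_nx\rangle\ge0,\qquad\|P_n^*y\|\le8\|P_nx\|,\qquad\langle y,P_nx\rangle\ge\tfrac1{16}\|P_nx\|^2. \tag{3.2}$$
This set is convex, and (M1) follows by letting $n\to\infty$. The projections have finite rank, so (3.2) is preserved under weak limits of $x$ and $y$. The series $\langle y,x\rangle=\sum_k\langle y,Q_kx\rangle$ has nonnegative terms, so Fatou's lemma gives the inequality in (M2).

It remains to see that $T_0(x)\ne\emptyset$. The numbers $s_n=\|P_nx\|$ are nondecreasing and bounded. Hence only finitely many intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$, contain one of them. For each such $j$, let $m_j$ be the first index with $s_{m_j}\in(2^{j-1},2^j]$, and put
$$u_j=\sum\{Q_kx: k\le m_j,\ s_k>2^{j-2}\}.$$
Then $2^{j-2}\le\|u_j\|\le2^j$. The functional $y=\sum_jJ(u_j)$ satisfies the first inequality in (3.2).

If $s_n=0$, then $P_n^*y=0$. Otherwise $s_n\in(2^{i-1},2^i]$ for some $i$. In this case $P_n^*J(u_j)=0$ for $j\ge i+2$, and $m_i\le n$. Therefore
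$$\|P_n^*y\|\le\sum_{j\le i+1}2^j\le8s_n,\qquad\langle y,P_nx\rangle\ge\|u_i\|^2\ge s_n^2/16 .$$
Thus $y\in T_0(x)$. □

*Proof of Theorem 3.1* If (i) holds, we restrict the mapping of Lemma 3.2 to $X$ and apply Lemma 3.1. This gives (ii), which implies (iii) and (iv).

A mapping as in (iii) or (iv) is not degenerate, by Theorem 2.1. By Theorem 2.2, there is $K$ such that every normalized weakly null tree in $X$ has a $K$-unconditional branch. Johnson and Zheng [9] proved that a separable reflexive space with this property is isomorphic to a subspace of a reflexive space with an unconditional basis. This is (i). □

**Corollary 3.1** *There is an infinite dimensional separable uniformly convex space such that* (iii) *and* (iv) *fail for each of its infinite dimensional closed subspaces.*

*Proof* Ferenczi's space [6] is uniformly convex and contains no unconditional basic sequence. Each of its infinite dimensional closed subspaces contains a normalized weakly null tree, so Theorems 2.1 and 2.2 apply. □

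*Remark 3.1* The domains in Theorem 3.1 cannot be arbitrary convex sets. On a norm compact set, every mapping is of class $(S)_+$. On a cone $\{x:\langle f,x\rangle\ge\|x\|\}$ with $f\in X^*$, the rank one mapping $T(x)=\langle f,x\rangle f$ satisfies $\langle T(x),x\rangle\ge\|x\|^2$, whatever the space.

## 4 Single valued mappings

The mappings of Lemma 3.2 are multivalued. To obtain single valued ones, we use Bourgain's form of Stein's inequality; see [12, Theorem 3.2]. For a UMD space $V$, there is $\kappa\ge1$ such that
$$\mathbb E\Big\|\sum_k r_k\,\mathbb E[g_k\mid\mathcal F_k]\Big\|^2\le\kappa^2\,\mathbb E\Big\|\sum_kr_kg_k\Big\|^2 \tag{4.1}$$
for every filtration $(\mathcal F_k)$ and every finite sequence $g_k\in L^2(V)$. Here the $r_k$ are independent random signs on a separate probability space. Recall that UMD spaces are reflexive and that their duals are UMD.

**Theorem 4.1** *Let $X$ be a closed subspace of a UMD space $Z$ with an unconditional finite dimensional decomposition. Then there is a single valued model mapping of class $(S)_+$ on $X$.*

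The proof turns (4.1) into a deterministic rule which reads one coordinate at a time. A similar passage between martingale inequalities and deterministic strategies is used in online learning [7].

*Proof* By restriction and Lemma 3.1, it is enough to find a single valued model mapping on $Z$. We keep the notation of Sect. 3 and let $\kappa$ be the constant in (4.1) for $Z^*$.

A *node* is a pair $(n,u)$ with $n\ge1$ and $u\in P_nZ$. A *rule* $\phi$ assigns to each node an element $\phi_n(u)\in Q_n^*Z^*$ with $\langle\phi_n(u),u\rangle\ge0$. The rules form a convex set. Put
$$\tau_n(u)=\sum_{k\le n}\phi_k(P_ku),\qquad L_{n,u}(\phi)=\langle\tau_n(u),u\rangle-\frac{\|u\|^2}2-\frac{\|\tau_n(u)\|^2}{2\kappa^2}.$$
Each $L_{n,u}$ is concave in $\phi$. We claim that some rule satisfies
$$L_{n,u}(\phi)\ge-1\quad\text{at every node}. \tag{4.2}$$
At any node where this inequality holds, we have
$$\|\phi_n(u)\|\le\|\tau_n(u)\|\le2\kappa^2(1+\|u\|). \tag{4.3}$$

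Let $S$ be a finite set of nodes, and let $(\nu,U)$ be a random element of $S$ with any distribution. Let $\mathcal F_k$ be generated by $P_kU$ and $\min(\nu,k)$. Define
$$\phi_k(u)=\mathbb E\big[Q_k^*J(U)\mid \nu\ge k,\ P_kU=u\big]$$
when the conditioning event has positive probability, and $\phi_k(u)=0$ otherwise. By the choice of $J$, this is a rule. Since $Q_k^*J(U)=0$ on the event $\{\nu<k\}\in\mathcal F_k$, we have almost surely
$$\tau_\nu(U)=\sum_k\mathbb E[Q_k^*J(U)\mid\mathcal F_k].$$
As $Q_kU$ is $\mathcal F_k$-measurable, $\mathbb E\langle\tau_\nu(U),U\rangle=\mathbb E\|U\|^2$. By (4.1) and $1$-unconditionality, $\mathbb E\|\tau_\nu(U)\|^2\le\kappa^2\mathbb E\|U\|^2$. Hence $\mathbb E L_{\nu,U}(\phi)\ge0$.

Now consider the convex set of all $t\in\mathbb R^S$ for which some rule satisfies $t_s\le L_s(\phi)$ for all $s\in S$. It is stable under decreasing coordinates. If it did not contain $(-1,\dots,-1)$, separation would give a probability distribution on $S$ with $\mathbb EL_{\nu,U}(\phi)\le-1$ for every rule. We have just excluded this.

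So the inequalities (4.2) can be met on any finite set $S$. We may enlarge $S$ so that it contains $(k,P_ku)$, $k\le n$, together with $(n,u)$, and then set $\phi=0$ outside $S$. By (4.3), the resulting rules all lie in one product of compact balls. Each $L_{n,u}$ is continuous on this product, and Tychonoff's theorem proves the claim.

Fix a rule satisfying (4.2). It need not be continuous, so we average it. For each $k$, choose a locally finite continuous partition of unity $(\psi_{k,v})_v$ on $Q_kZ$, indexed by points $v\in Q_kZ$, with $\psi_{k,v}$ supported within distance $2^{-k}$ of $v$. Given $x\in Z$, let $v_k$ be independent random vectors with $\mathbb P(v_k=v)=\psi_{k,v}(Q_kx)$. Put
$$U_n=v_1+\dots+v_n,\qquad\Phi_n(x)=\mathbb E\,\phi_n(U_n).$$
Then $\|U_n-P_nx\|\le1$, and $\Phi_n(x)$ is a continuous function of $P_nx$. By (4.3),
$$\Big\|\sum_{k\le n}\Phi_k(x)\Big\|=\|\mathbb E\,\tau_n(U_n)\|\le R(x):=2\kappa^2(2+\|x\|).$$
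The series $T_0(x)=\sum_k\Phi_k(x)$ converges on finitely supported vectors, and hence weakly, with $\|T_0(x)\|\le R(x)$. From (4.2) we get
$$\langle T_0(x),P_nx\rangle\ge\tfrac12\mathbb E\|U_n\|^2-1-R(x)\ge\tfrac14\|P_nx\|^2-\tfrac32-R(x).$$
This proves (M1).

The mapping $T_0$ is bounded on bounded sets and has weakly continuous coordinates, so it is weakly sequentially continuous. Moreover, $\langle T_0(x),x\rangle$ is the sum of the weakly continuous functions $\langle\Phi_k(x),Q_kx\rangle$. Since $\langle\phi_k(U_k),v_k\rangle\ge0$, the $k$th of these is at least $-2^{-k}R(x)$. By Fatou's lemma, their sum is weakly sequentially lower semicontinuous. This proves (M2). □

Theorem 4.1 applies to $L^p[0,1]$ for $1<p<\infty$, and to the Sobolev spaces $W^{k,p}$ on open subsets of $\mathbb R^d$, which embed into it. In particular, it applies to the space of Steck's example. For vector valued functions we obtain the next result. The link between the UMD property of $Y$ and unconditional bases of $L^p(Y)$ goes back to Aldous [1].

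**Corollary 4.1** *Let $Y\neq\{0\}$ be separable and reflexive, and let $1<p<\infty$. If there is a coercive (WSC) mapping on $L^p([0,1];Y)$, then $Y$ is UMD. Conversely, if $Y$ is UMD and has an unconditional basis, then there is a single valued one.*

*Proof* Let $r_n$ be the Rademacher functions, and let $d_k=r_k\varphi_k(r_1,\dots,r_{k-1})$, $k\ge1$, be nonzero $Y$-valued dyadic martingale differences. The vectors
$$r_{n_k}\varphi_k(r_{n_1},\dots,r_{n_{k-1}})/\|d_k\|$$
form a normalized weakly null tree. Each branch has the same joint distribution as $(d_k/\|d_k\|)$. By Theorems 2.1 and 2.2, the sequence $(d_k)$ is unconditional with a constant independent of the martingale. Vanishing differences are handled by approximation. Since the UMD property can be tested on dyadic martingales, $Y$ is UMD.

Conversely, the Haar system and the basis of $Y$ induce two commuting unconditional decompositions of the UMD space $L^p([0,1];Y)$. This space is isomorphic to a Banach lattice of finite cotype, so it has Pisier's contraction property [8, Sect. 7.5]. The product basis is therefore unconditional, and Theorem 4.1 applies. □

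Finally, we show that Theorem 3.1 is false for single valued mappings.

**Theorem 4.2** *There is a uniformly convex and uniformly smooth space $X$ with an unconditional basis which has the following properties.*

(i) *No single valued (WSC) mapping on a convex subset of $X$ with nonempty interior is of class $(S)_+$.*

(ii) *No single valued mapping on $X$ which is (WSC), or weakly sequentially continuous, is coercive.*

Let $V_0=\mathbb R$, and let $V_{m+1}=V_m^4$ with the norm
$$\|(a,b,c,d)\|=\big((\|a\|^2+\|c\|^2)^2+(\|b\|^2+\|d\|^2)^2\big)^{1/4}.$$
We number the $4^m$ coordinates of $V_m$ from left to right. Qiu [12] used such iterated norms to obtain superreflexive lattices without the UMD property, which were first constructed by Bourgain [2]. The next lemma is an explicit version of Qiu's product argument, arranged so that the norms are constant.

**Lemma 4.1** *Let $\theta=(125/128)^{1/4}$. For each $m$, there are random vectors $\xi,\eta\in V_m$ on a finite probability space such that $\|\xi\|=1$, $\|\eta\|=\theta^m$, and*
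$$\mathbb E\big[(\eta_k-\xi_k)\,g(\xi_1,\dots,\xi_k)\big]=0 \tag{4.4}$$
*for every $k\le4^m$ and every real function $g$.*

*Proof* For $m=0$, take $\xi=\eta=1$. Given a pair for $V_m$, take four independent copies $(\xi^i,\eta^i)$ and an independent fair coin, and let $\rho=1280^{-1/4}$. According to the coin, put either
$$\xi=\rho(4\xi^1,4\xi^2,4\xi^3,0),\qquad\eta=\rho(3\eta^1,5\eta^2,4\eta^3,0),$$
or
$$\xi=\rho(4\xi^1,4\xi^2,0,4\xi^4),\qquad\eta=\rho(5\eta^1,3\eta^2,0,4\eta^4).$$
The norms are as required, since $32^2+16^2=1280$ and $25^2+25^2=1250$.

If $k$ lies in one of the first two blocks, then $\xi_1,\dots,\xi_k$ do not depend on the coin. Averaging over the coin replaces the factors $3$ and $5$ by $4$. We then condition on the other three copies and apply the induction hypothesis. If $k$ lies in one of the last two blocks, we condition on the coin and the other three copies, and apply the induction hypothesis directly. □

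*Proof of Theorem 4.2* Let $Y_m=V_m(\ell_2)$ be the space of $4^m$-tuples $(u_k)$ of elements of $\ell_2$, normed by the $V_m$-norm of $(\|u_k\|)$. Let
$$X=\Big(\bigoplus_{m\ge1}Y_m\Big)_{\ell_2}.$$
This space has a $1$-unconditional basis. It is built from $\ell_2$-sums and $\ell_4$-sums, so it is a $2$-convex and $4$-concave lattice. It therefore has an equivalent norm which is uniformly convex and uniformly smooth [10, Vol. II, Theorem 1.f.1]. Assertions (i) and (ii) do not depend on the choice of equivalent norm, and we work with the original one.

Let $T$ be a normalized single valued (WSC) mapping. Fix $m\ge1$, put $N=4^m$ and $\varepsilon=\theta^m$, and take $\xi,\eta$ from Lemma 4.1. For $k\le N$, let $e_{(n_1,\dots,n_k)}\in Y_m$ have the $n_k$th unit vector of $\ell_2$ as its $k$th entry, and zero as its other entries. Extend this family to a normalized weakly null tree. Every branch satisfies $\|\sum_{k\le N}b_ke_k\|=\|b\|_{V_m}$.

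Apply Lemma 2.2 with $W=X$ and with $\Gamma_k$ the set of values of $\xi_k$ for $k\le N$, and take $a_k=\xi_k$. Since $T$ is single valued, $\beta_k=\langle T(x_k),e_k\rangle$ is a function of $\xi_1,\dots,\xi_k$. Using (4.4), and then (2.2) with $b=\eta$, we obtain
$$\mathbb ED\le\varepsilon+\mathbb E\sum_{k\le N}\eta_k\beta_k\le\varepsilon+\theta^m(1+\mathbb ED).$$
On the other hand, (2.2) with $b=\xi$ gives $\langle T(x_N),x_N\rangle\le2D$. Hence some unit vector $h_m\in Y_m$ satisfies
$$\langle T(h_m),h_m\rangle\le\frac{4\theta^m}{1-\theta^m}.$$
The vectors $h_m$ lie in different summands, so $h_m\rightharpoonup0$. By normalization, every single valued (WSC) mapping on a convex set with nonempty interior is therefore degenerate. Theorem 2.1 gives (i) and the first case of (ii).

Now let $T:X\to X^*$ be weakly sequentially continuous. By reflexivity, it is bounded on bounded sets. Fix $r>0$ and replace $T$ by $h\mapsto M^{-1}T(rh)$, so that $\|T(h)\|\le1$ on $2B$. By weak continuity, we can choose a branch of the same tree so that, for all $k\le N$ and all values of $\xi$, the functional $T(x_k)-T(x_{k-1})$ has norm at most $\varepsilon_k$ on the span of $e_1,\dots,e_{k-1}$. The summation in Lemma 2.2 then gives (2.2) with $\varepsilon$ in place of $D$. With (4.4), this yields
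$$\mathbb E\langle T(x_N),x_N\rangle\le\varepsilon+\mathbb E\sum_{k\le N}\eta_k\beta_k\le2\varepsilon+\theta^m=3\theta^m .$$
Letting $m\to\infty$, we find that the original mapping satisfies $\inf_{\|x\|=r}\langle T(x),x\rangle\le0$ for every $r>0$. So it is not coercive. □

By Theorem 3.1, this space does carry a coercive multivalued (WSC) mapping of class $(S)_+$. On its unit ball, [4, Theorem 3.1] thus applies to a mapping of class $(S)_+$, while the single valued version [4, Corollary 3.1] applies to none. We do not have a complete description of the spaces which carry single valued examples.

## References

1. Aldous, D.J.: Unconditional bases and martingales in $L_p(F)$. Math. Proc. Camb. Philos. Soc. **85**, 117–123 (1979)
2. Bourgain, J.: Some remarks on Banach spaces in which martingale difference sequences are unconditional. Ark. Mat. **21**, 163–168 (1983)
3. Browder, F.E.: Fixed point theorems for nonlinear semicontractive mappings in Banach spaces. Arch. Ration. Mech. Anal. **21**, 259–269 (1966)
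4. Chiang, Y.: Variational inequalities on weakly compact sets. J. Glob. Optim. **46**, 465–473 (2010)
5. Cowell, S.R., Kalton, N.J.: Asymptotic unconditionality. Q. J. Math. **61**, 217–240 (2010)
6. Ferenczi, V.: A uniformly convex hereditarily indecomposable Banach space. Israel J. Math. **102**, 199–225 (1997)
7. Foster, D.J., Rakhlin, A., Sridharan, K.: ZigZag: a new approach to adaptive online learning. In: Conference on Learning Theory, Proc. Mach. Learn. Res., vol. 65 (2017)
8. Hytönen, T., van Neerven, J., Veraar, M., Weis, L.: Analysis in Banach Spaces, vols. I, II. Springer, Cham (2016, 2017)
9. Johnson, W.B., Zheng, B.: A characterization of subspaces and quotients of reflexive Banach spaces with unconditional bases. Duke Math. J. **141**, 505–518 (2008)
10. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces, vols. I, II. Springer, Berlin (1977, 1979)
11. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
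12. Qiu, Y.: On the UMD constants for a class of iterated $L_p(L_q)$ spaces. J. Funct. Anal. **263**, 2409–2429 (2012). arXiv:1112.0739
13. Steck, D.: Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity. J. Optim. Theory Appl. **181**, 318–323 (2019). arXiv:1810.03995
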